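# Regularization-wise double descent in ReLU networks: Why less weight decay can regularize more

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of a neural network trained on noisy labels can descend twice as the weight decay decreases. For linear regression, this has been explained as a superposition of bias-variance tradeoffs. We prove that two-layer ReLU networks with both layers trained exhibit double descent for a different reason. We consider Gaussian linear data in which one training input appears twice, up to a small perturbation. As the weight decay decreases, the excess risk of every global minimizer falls to nearly zero, rises to a constant fraction of the noise variance or more, and falls to nearly zero again. Neither a superposition of bias-variance tradeoffs nor a linearization of the network can reproduce this behavior. Fitting the near-duplicate requires large weights, and large weights amplify the implicit regularization by the weak features. The effective regularization is therefore V-shaped in the nominal one, and we compute it explicitly. Layer-wise weight decay cannot remove the peak, but reweighting two training examples does.

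## 1 Introduction

Weight decay adds a penalty $\frac\lambda2\|\theta\|_2^2$ to the training loss, and a smaller $\lambda$ is usually taken to mean less regularization. Yet the test error of deep networks can be double descent shaped in $1/\lambda$ [Nak+20].

Yilmaz and Heckel [YH22] showed that the risk of underparameterized ridge regression is a sum of U-shaped curves, one per feature, which yields double descent when the features have different scales. They proposed the same explanation for neural networks, with layers in place of features. They left a theory for networks open, since the effect occurs outside the neural tangent kernel (NTK) regime.

Two of their observations fit the linear theory poorly. Label noise makes the double descent more pronounced, whereas in ridge regression noise can only make the second descent shallower. Also, for both a CNN and a ResNet the two valleys are about equally deep, which in a superposition would be a coincidence.

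We analyze the nonlinear two-layer network of [YH22] on their Gaussian linear model, with one near-duplicate pair added to the training set. We obtain the following results.

- **Double descent outside the NTK regime.** The excess risk has two valleys in which it vanishes polynomially in the sample size. Between them it is at least a constant times the noise variance. Without label noise there is no peak.
- **A formula for the effective regularization.** On both sides of the peak, the excess risk is approximately $(2\Lambda/n)^2$. Here $\Lambda$ is $\lambda$ plus a term proportional to the squared norm of the learned weights. Below a critical $\lambda$, decreasing $\lambda$ increases $\Lambda$.
- **Separation from linear theory.** The peak exceeds the sum of the two valleys by a polynomial factor. This is impossible for a superposition of bias-variance tradeoffs. Kernel ridge regression, with any kernel, cannot produce such a peak from label noise.
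- **Elimination.** Scaling the regularization per layer leaves the peak in place. Scaling it per example removes it.

## 2 Related works

Regularization-wise double descent was reported in [Nak+20] and analyzed for ridge regression in [YH22], following the analysis of early stopping in [HY21]. Stephenson et al. [Ste+21] study multiple minima of the cross-validation loss of ridge regression. Defilippis et al. [Def+25] derive the dependence of the risk on weight decay for diagonal and quadratic networks, using state evolution partly outside its proven range. We are not aware of an earlier proof of a noise-induced second descent in $\lambda$ for ReLU networks.

It is well known that many weak features act like a ridge penalty [Bar+20, KLS20], an effect called self-induced regularization [BMR21]. In linear models its strength is fixed by the data. Our mechanism is that in a network its strength grows with the learned weights, and can grow faster than $\lambda$ shrinks.

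Interpolation in fixed dimension is known to be inconsistent for several kernels [RZ19, Haa+23] and for univariate ReLU networks [JVS24]. Our lower bound at the peak is a result of this type.

We use the convex formulation of weight decay [NTS15, Bac17, PE20]. Dual certificates for ReLU networks with linear targets appear in [Wan+22], and certificates with quadratic growth come from super-resolution [CF13].

Near-duplicates are common in CIFAR [BD20]. Repeated data can also cause double descent as a function of the amount of repetition [Her+22, Chu+26], which is a different effect. Kubo et al. [KUI26] observe unusually large activations at the onset of epoch-wise double descent.

## 3 Two-layer network risk as a function of the regularization parameter

### 3.1 Data model and risk

Fix $k\ge5$, $\sigma>0$ and a nonzero $\theta^*\in\mathbb R^k$. An input $x=(s,\xi)$ has $k$ strong and $D$ weak features, and
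$$
s\sim\mathcal N(0,I_k),\qquad \xi\sim\mathcal N\big(0,\tfrac{\rho^2}{D}I_D\big),\qquad y=f^*(x)+z,\qquad f^*(x)=\theta^*\cdot s,
$$
where $z\sim\mathcal N(0,\sigma^2)$ and $s,\xi,z$ are independent. This is a Gaussian linear model with diagonal covariance. The excess risk of a predictor $f$ is
$$\mathcal E(f)=\mathbb E(y-f(x))^2-\sigma^2=\|f-f^*\|_{L^2}^2 .$$

The training set consists of $n$ iid examples $(x_i,y_i)$ and one near-duplicate pair. To form the pair, draw another input $x_0=(s_0,\xi_0)$, choose a unit vector $\delta\perp s_0$ as a function of $s_0$, and set
$$x_\pm=(s_0\pm\varepsilon\delta,\ \xi_0),\qquad y_\pm=f^*(x_\pm)+z_\pm ,$$
with independent $z_\pm\sim\mathcal N(0,\sigma^2)$. Let $t=(y_+-y_-)/2$. Replacing $\delta$ by $-\delta$ if necessary, we assume $t\ge0$. Throughout,
$$D\ge n^3,\qquad 0<\rho\le n^{-1/2},\qquad n^{-3}\le\varepsilon\le n^{-1}.$$

The network is $f(x)=\sum_j a_j\,\mathrm{relu}(u_j\cdot x)$, with any width of at least $n+2$. We write $\hat f_\lambda$ for any global minimizer of
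$$
\frac12\sum_{i\in\{1,\dots,n,+,-\}}(y_i-f(x_i))^2+\frac\lambda2\sum_j\big(a_j^2+\|u_j\|^2\big).\tag{1}
$$
Let $m(f)=\sum_j|a_j|\|u_j\|$. At a minimizer, this is half the squared norm of the parameters. The notation $\tilde O$ hides powers of $\log n$ and constants that depend only on $k,\sigma,\theta^*$.

### 3.2 Risk of the regularized network

Define the effective regularization
$$
\Lambda=\lambda+\Lambda_0,\qquad \Lambda_0=\frac{\rho^2}{\varepsilon}\Big(t-\frac\lambda\varepsilon\Big)_+ .\tag{2}
$$
For $\varepsilon<\rho$, this is a V-shaped function of $\lambda$ with its minimum at $\lambda=t\varepsilon$. Let $\kappa=\frac{k+2}{2k-2}\le\frac78$.

**Theorem 1.** *For every $p\in(0,1)$ there is $c=c(k,p)>0$ such that, for large $n$ and with probability at least $1-p$, the following hold simultaneously for all $\lambda>0$ and all global minimizers.*

*(a) First descent. If $\lambda\ge n^{3/4}$, then $\Lambda=\lambda$ and*
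$$\sqrt{\mathcal E(\hat f_\lambda)}=\min\Big(\frac{2\Lambda}n,\|\theta^*\|\Big)+\tilde O(n^{-1/4}).$$

*(b) Peak. If $4t\varepsilon\le\lambda\le n^{1-\kappa}/\log n$, then $\mathcal E(\hat f_\lambda)\ge c\sigma^2$.*

*(c) Second valley. If $\lambda<t\varepsilon$ and $n^{3/4}\le\Lambda_0\le n$, then*
$$\sqrt{\mathcal E(\hat f_\lambda)}=\frac{2\Lambda}n+\tilde O\Big(\frac{n^{3/2}}{\sqrt\rho\,\Lambda^2}\Big),\qquad \frac{\rho^2}2\,m(\hat f_\lambda)=\Lambda_0+\tilde O(\sqrt n).$$

As an example, take
$$\rho=n^{-1/2},\qquad\varepsilon=n^{-23/12}.\tag{3}$$
Theorem 1 and Proposition 1 below then give the following values.

| Weight decay | Excess risk with noise | Excess risk without noise |
|---|---|---|
| $\lambda\ge n\Vert\theta^*\Vert/2$ | $\Vert\theta^*\Vert^2+o(1)$ | $\Vert\theta^*\Vert^2+o(1)$ |
| $\lambda=n^{3/4}$ | $\tilde O(n^{-1/2})$ | $\tilde O(n^{-1/2})$ |
| $\lambda=1$ | at least $c\sigma^2$ | $\tilde O(n^{-1/2})$ |
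| $0<\lambda\le t\varepsilon/2$ | $\tilde O(n^{-1/6})$ | $\tilde O(n^{-1/2})$ |

Both valleys thus attain the Bayes risk asymptotically.

The second valley does not depend on tuning $\varepsilon$. For $\rho=n^{-1/2}$ and every $\varepsilon\in[n^{-3},n^{-23/12}]$, the quantity $\Lambda_0$ passes through $n^{0.9}$ as $\lambda$ decreases, and there the excess risk vanishes.

For the same $\rho$ and $n^{0.92}\le\Lambda=o(n)$, parts (a) and (c) both read $\mathcal E=(1+o(1))(2\Lambda/n)^2$. The risk therefore retraces its first descent in reverse. When $\varepsilon$ is very small, too little weight decay eventually causes the same bias-dominated risk as too much.

Both the noise and the near-duplicate are needed.

**Proposition 1.** *If $\sigma=0$, the risk formula in (a), with $\Lambda=\lambda$, holds for all $\lambda>0$. If $\sigma>0$ and the pair is deleted or replaced by its average, then (b) holds for all $0<\lambda\le n^{1-\kappa}/\log n$.*

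In particular, the weak features are too faint to make interpolation harmless on their own. They become effective only once the pair has inflated the weights.

### 3.3 Eliminating double descent with scaled regularization

The remedy proposed in [YH22] is to penalize the two layers with different strengths $\lambda_1,\lambda_2>0$. A standard rescaling argument [NTS15] shows that this cannot help at a global minimizer.

Indeed, the map $(a_j,u_j)\mapsto(a_j/r,ru_j)$ preserves the function, and with $r^4=\lambda_1/\lambda_2$ it turns the layer-wise objective into (1) with $\lambda=\sqrt{\lambda_1\lambda_2}$. Every continuous path of layer-wise penalties between the two valleys thus crosses the peak. It also follows that the gain observed in [YH22] must come from the optimization dynamics.

Equation (2) suggests another remedy. The peak arises because the explicit regularization fades long before the self-induced regularization sets in. The gap closes if the pair is regularized less than the other examples.

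**Theorem 2.** *Assume (3), and multiply the two loss terms of the pair in (1) by $\omega=n/\varepsilon^2$. With probability $1-o(1)$, for all $0<\lambda\le n$, every global minimizer satisfies*
$$\sqrt{\mathcal E(\hat f_\lambda)}=\frac{2\lambda}n+\tilde O(n^{-1/12}).$$

On this range the risk is now monotone up to a vanishing error, and every $\lambda=o(n)$ is consistent.

### 3.4 Relation to linear models

A superposition of bias-variance tradeoffs has the form $\mathcal E=B+V$, where $B\ge0$ increases and $V\ge0$ decreases in $\lambda$. Hence
$$\mathcal E(\lambda)\le\mathcal E(\lambda')+\mathcal E(\lambda'')\qquad\text{for }\lambda'<\lambda<\lambda''.$$
Under (3), the network violates this inequality by a factor of at least $n^{1/6-o(1)}$.

Next, consider kernel ridge regression with any kernel and offset that do not depend on the labels or on $\lambda$. This includes every network linearized at initialization, with any fixed ratios between the penalties of its parameters.

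**Proposition 2.** *Let $\lambda'<\lambda$. Let $\mathcal E_\sigma$ be the excess risk of kernel ridge regression at noise level $\sigma$, averaged over the noise with the inputs fixed. Then*
$$\mathcal E_\sigma(\lambda)-\mathcal E_\sigma(\lambda')\le\mathcal E_0(\lambda)-\mathcal E_0(\lambda').$$
*Moreover, if the noise-free excess risk at $\lambda$ and the noisy excess risk at $\lambda'$ tend to zero in probability, so does the noisy excess risk at $\lambda$.*

The last two rows of the table show that the network violates this conclusion.

## 4 Conclusion

In a network that learns its features, weight decay acts in two opposite ways. It penalizes the weights, and by keeping them small it suppresses self-induced regularization. We proved that the second effect can dominate. The result is a noise-induced double descent with two asymptotically optimal valleys, which linear theory cannot reproduce.

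Our results concern global minimizers and a model with well-separated scales. They do not describe gradient descent or the transitions between the three ranges of Theorem 1, and they do not show that this mechanism drives the CIFAR experiments. They do suggest a test: where the mechanism is at work, removing the examples that are hardest to memorize should weaken the second descent, and upweighting them should flatten the peak.

## A Intuition for the effective regularization (2)

This section is heuristic and is not used in the proofs.

Let $r_i=y_i-f(x_i)$. At a stationary point, the weights of neuron $j$ on the weak features are $a_j\sum_i(r_i/\lambda)\xi_i$, summed over the examples on which the neuron is active. The $\xi_i$ are nearly orthogonal with norm $\rho$, and $\sum_ja_j^2=m$. If half of this mass is active at $x_i$, the weak features add $\rho^2mr_i/(2\lambda)$ to $f(x_i)$. Therefore
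$$\frac{r_i}\lambda\approx\frac{y_i-f(s_i,0)}{\lambda+\rho^2m/2}.$$
The function $f(\cdot,0)$, which determines the risk, is thus fitted as if the penalty were $\lambda+\rho^2m/2$.

A network of mass $m$ that stays bounded on the other examples can have slope $m/2$ between $x_-$ and $x_+$. Minimizing $(t-\varepsilon m/2)^2+\lambda m$ gives $m=2(t-\lambda/\varepsilon)_+/\varepsilon$, which yields (2).

## B Proofs

We write $A\lesssim B$ for $A=O(B)$ and $A\preceq B$ for $A=\tilde O(B)$. For vectors and matrices, error terms refer to the Euclidean and operator norms. Let $L=\log n$.

Normalize networks so that $a_j=\pm1$, and write $u_j=(w_j,v_j)\in\mathbb R^k\times\mathbb R^D$. Let $\omega_i=1$ for $1\le i\le n$, let $\omega_\pm=\omega\ge1$, and set
$$P(f)=\frac12\sum_i\omega_i(y_i-f(x_i))^2+\lambda m(f).$$

A global minimizer of the training objective minimizes $P$ over networks of all finite widths. To see this, note that $(a^2+\|u\|^2)/2\ge|a|\|u\|$, with equality after rescaling. Also, by passing to a basic solution of a linear program, any network can be reduced to $n+2$ neurons without changing its training predictions or increasing $m$.

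Let $\Xi$ have rows $\xi_0,\dots,\xi_n$. Standard Gaussian tail and singular value bounds give, with probability $1-o(1)$,
$$
\|x_i\|,\ |z_i|,\ |y_\pm|\le L,\qquad t\ge\frac1L,\qquad\min_{1\le i\le n}|\delta\cdot s_i|\ge\frac1{nL},\qquad\|\Xi\Xi^\top-\rho^2I\|\lesssim\frac{\rho^2}n .\tag{4}
$$
For a network $f$, put $g(s)=f(s,0)$. Since relu is 1-Lipschitz,
$$
\|f-g\|_{L^2}\le\frac\rho{\sqrt D}\sum_j\|v_j\|,\qquad\Big(\sum_{i=1}^n(f(x_i)-g(s_i))^2\Big)^{1/2}\le2\rho\, m(f).\tag{5}
$$

### B.1 Proof of Theorems 1 and 2

The main step is the following description of the minimizers.

**Lemma 1.** *With probability $1-o(1)$, the following holds for all $\omega\ge1$ and $0<\lambda\le n$ such that*
$$\Lambda_0:=\frac{\rho^2}\varepsilon\Big(t-\frac\lambda{\omega\varepsilon}\Big)\in[n^{3/4},n].$$
*With $\Lambda=\lambda+\Lambda_0$, every minimizer $\hat f$ of $P$ satisfies*
$$\Big\|\hat f-\Big(\theta^*+\frac{2\Lambda}n\delta\Big)\cdot s\Big\|_{L^2}\preceq\frac{n^{3/2}}{\sqrt\rho\,\Lambda_0^2},\qquad\frac{\rho^2}2m(\hat f)=\Lambda_0+\tilde O(\sqrt n).$$

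Theorem 1(c) is the case $\omega=1$. Theorem 2 is the case $\omega=n/\varepsilon^2$, in which $\Lambda_0=tn^{11/12}+O(1/n)$.

The peak requires two further lemmas. Their constants do not depend on $\sigma$ or $\theta^*$.

**Lemma 2.** *With probability at least $1-p/3$, there is a network $h_0$ of the strong features with $h_0(s_i)=z_i$ for $1\le i\le n$, with $h_0(s_0)=(z_++z_-)/2$, and with $m(h_0)\le C(k,p)\,\sigma n^\kappa$.*

**Lemma 3.** *For every $c_1>0$ there is a random variable $Y\ge0$ with $\mathbb EY\le C(k,c_1)\,n$ such that every network $\Delta$ of the strong features satisfies*
$$\sum_{i=1}^nz_i\Delta(s_i)\le\sigma\big(c_1n^{1-\kappa}m(\Delta)+Y\|\Delta\|_{L^2}\big).$$

**Proof of Theorem 1(b).** Let $h=f^*+h_0$. The function $f^*$ is a two-neuron network with $m(f^*)=2\|\theta^*\|$. So for large $n$ we have $m(h)\le N:=A\sigma n^\kappa$, with $A=A(k,p)$.

The network $h$ fits the first $n$ examples and is $N$-Lipschitz, so its loss is at most $(t+N\varepsilon)^2\le t^2+3t\varepsilon N$. Any network $f$ has loss at least $(t-\varepsilon m(f))_+^2\ge t^2-2t\varepsilon m(f)$ on the pair. As $\lambda\ge4t\varepsilon$, the inequality $P(\hat f_\lambda)\le P(h)$ gives
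$$\frac12\sum_{i=1}^n(y_i-\hat f_\lambda(x_i))^2+\frac\lambda2m(\hat f_\lambda)\le2\lambda N=o(n).$$
In particular, $m(\hat f_\lambda)\le4N$.

Let $\Delta=\hat f_\lambda(\cdot,0)-f^*$, so that $m(\Delta)\le5N$. By (5) and $\rho N=o(\sqrt n)$, we have $\sum_i(z_i-\Delta(s_i))^2=o(n)$. Hence $\sum_iz_i\Delta(s_i)\ge n\sigma^2/2$ with probability $1-o(1)$.

Lemma 3 with $c_1=1/(20A)$ now gives $Y\|\Delta\|_{L^2}\ge n\sigma/4$. By Markov's inequality, $Y\le C(k,p)n$ with probability at least $1-p/3$. By (5), $\|\hat f_\lambda-f^*\|_{L^2}=\|\Delta\|_{L^2}+o(1)$, which proves (b).

**Proof of Theorem 1(a).** Bernstein's inequality on an $n^{-2}$-net of the unit ball of $\mathbb R^k$ gives, with probability $1-o(1)$ and uniformly over $w,w'$ in the ball,
$$\Big|\sum_{i=1}^nz_i\,\mathrm{relu}(w\cdot s_i)\Big|\preceq\sqrt n,\qquad\Big|\sum_{i=1}^n\mathrm{relu}(w\cdot s_i)\,\mathrm{relu}(w'\cdot s_i)-n\,\mathbb E\big[\mathrm{relu}(w\cdot s)\,\mathrm{relu}(w'\cdot s)\big]\Big|\preceq\sqrt n.$$
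Write $m=m(\hat f_\lambda)$. By the first bound, (4) and (5), the inequality $P(\hat f_\lambda)\le P(f^*)$ implies
$$\lambda m\le\lambda m(f^*)+\tilde O(\sqrt n)\,(m+m(f^*)).$$
Thus $m\le3m(f^*)$ when $\lambda\ge n^{3/4}$. For all networks obeying this bound,
$$P(f)=\frac12\sum_iz_i^2+\frac n2\|g-f^*\|_{L^2}^2+\lambda m(f)+\tilde O(\sqrt n).$$

Let $f_\lambda=(1-2\lambda/(n\|\theta^*\|))_+f^*$. Since $\mathbb E[(b\cdot s)\,\mathrm{relu}(w\cdot s)]=b\cdot w/2$, every network satisfies $n\langle f^*-f_\lambda,g\rangle_{L^2}\le\lambda m(f)$, with equality for $f_\lambda$. Expanding the square,
$$P(f)-P(f_\lambda)\ge\frac n2\|g-f_\lambda\|_{L^2}^2-\tilde O(\sqrt n).$$
Together with (5), this gives $\|\hat f_\lambda-f_\lambda\|_{L^2}\preceq n^{-1/4}$, which proves (a). ∎

### B.2 Proof of Lemma 1

We construct a dual certificate and a four-neuron network that nearly attains it. The small duality gap then forces the neurons of every minimizer to cluster around four directions.

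**Step 1: Notation and a good event.** Identify $\delta$ with $(\delta,0)$. For $u=(w,v)$, let $\eta(u)\in\{\pm1\}$ be the sign of $\delta\cdot w$, taken to be $+1$ at zero, and let $u^\perp=u-(\delta\cdot w)\delta$. For $\delta\cdot s\neq0$, define
$$R_\eta(u;x)=\mathrm{relu}(u\cdot x)-\mathbf 1\{\eta\,\delta\cdot s>0\}\,u\cdot x=\mathrm{relu}\big(-\eta\,\mathrm{sign}(\delta\cdot s)\,u\cdot x\big),$$
and put $R(u;x)=R_{\eta(u)}(u;x)$. We abbreviate the input $(s,0)$ by $s$. Then
$$0\le R(u;x)\le\big(|u^\perp\cdot x|-|\delta\cdot w|\,|\delta\cdot s|\big)_+ .\tag{6}$$
In particular, if $\|u\|=1$, $\phi=\|u^\perp\|$ and $\|x\|\le L$, then
$$R(u;x)\le\phi L\,\mathbf 1\{|\delta\cdot s|<2\phi L\}.\tag{7}$$

For $\tau>0$ and $\eta=\pm1$, let $I_\eta=\{1\le i\le n:\eta\,\delta\cdot s_i>\tau\}$ and $I=I_+\cup I_-$. Let $S_\eta$ have rows $s_i$, $i\in I_\eta$. With probability $1-o(1)$, the following hold in addition to (4), for all signs $\eta,\eta'$ and all powers of two $\tau\in[1/n,1]$.

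* **(E1)** For all $r\ge1/n$, $\#\{i:|\delta\cdot s_i|\le r\}\preceq nr$.
* **(E2)** $S_\eta^\top S_\eta=\frac n2I_k+\tilde O(\sqrt n+n\tau)$, $\ \|z_{I_\eta}\|^2=\frac{n\sigma^2}2+\tilde O(\sqrt n+n\tau)$, and $\|S_\eta^\top z_{I_\eta}\|\preceq\sqrt n$.
* **(E3)** The matrix with rows $(s_i,z_i)$, for $i\in J_\eta:=\{i:\eta\,\delta\cdot s_i\ge1\}$, has least singular value $\gtrsim\sqrt n$.
* **(E4)** For all $\|u\|\le1$,
$$\Big|\sum_{i\in I_{\eta'}}z_iR_\eta(u;s_i)\Big|+\Big|\sum_{i\in I}(\delta\cdot s_i)R_\eta(u;s_i)\Big|\preceq\Big(\sum_{i=1}^nR_\eta(u;s_i)^2\Big)^{1/2}+\frac1n .$$

To verify these, condition on the pair, which is independent of the other examples. Statements (E1)–(E3) follow from Bernstein's inequality and a union bound over dyadic $r$ and $\tau$.

In (E4), the first sum is Gaussian given the inputs. The second is a Rademacher sum given the $s_i$ up to sign, because $R_\eta(u;s)$ and membership in $I$ are even in $s$. Both sums depend on $u$ only through $w$ and are $nL^2$-Lipschitz in $w$. A union bound over an $n^{-3}$-net in $\mathbb R^k$ gives (E4).

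The rest of the proof is deterministic. Put
$$B=\frac n{\Lambda_0}\in[1,n^{1/4}],\qquad\Gamma=\frac{B^2}{\Lambda_0}\in[n^{-1},n^{-1/4}].$$
Let $\tau$ be the power of two in $[1,2)\cdot L^{C_0}n/\Lambda_0^2$, where the constant $C_0$ is fixed in Step 3. Then $n\tau\preceq B^2\le\sqrt n$. Note also that $\Lambda_0\le\Lambda\le2n$.

**Step 2: The certificate.** Let $\zeta_\eta$ be the projection of $z_{I_\eta}$ onto the orthogonal complement of the columns of $S_\eta$. Let $\beta_\eta=S_\eta(S_\eta^\top S_\eta)^{-1}\delta$. These two vectors are orthogonal, and by (E2),
$$\|z_{I_\eta}-\zeta_\eta\|\preceq1,\qquad\|\zeta_\eta\|^2=\tfrac{n\sigma^2}2\big(1+\tilde O(n^{-1/2})\big),\qquad\|\beta_\eta\|^2=\tfrac2n\big(1+\tilde O(n^{-1/2})\big).$$

Define $\gamma^\eta=\zeta_\eta/\Lambda_\eta-\beta_\eta$, extended by zero outside $I_\eta$. Here $\Lambda_+=\Lambda$, and $\Lambda_-$ is chosen so that $\|\gamma^-\|=\|\gamma^+\|$. By the last display, such a $\Lambda_-$ exists and equals $\Lambda(1+\tilde O(n^{-1/2}))$.

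Put $\gamma=\gamma^++\gamma^-$. Then $\|\gamma\|\lesssim\sqrt n/\Lambda$ and $\sum_{i\in I_\eta}\gamma_is_i=-\delta$. For $i\in I_\eta$,
$$\gamma_i=\frac{z_i}{\Lambda_\eta}-b_\eta\cdot s_i,\qquad\Lambda_\eta b_\eta=(S_\eta^\top S_\eta)^{-1}(\Lambda_\eta\delta+S_\eta^\top z_{I_\eta})=\frac{2\Lambda}n\delta+\tilde O(n^{-1/2}).\tag{8}$$

Let $q_\eta=\sum_{i\in I_\eta}\gamma_i\xi_i$ and $\nu=\max_\eta\|q_\eta\|$. By (4) and $\|\gamma^+\|=\|\gamma^-\|$,
$$\nu\lesssim\frac{\rho\sqrt n}\Lambda\le\frac1\Lambda,\qquad\nu^2-\|q_\eta\|^2\lesssim\frac{\rho^2}{\Lambda^2}.\tag{9}$$

With $c_\nu=(1+\nu^2)^{-1/2}$, the certificate is
$$\alpha_i=c_\nu\gamma_i\quad(1\le i\le n),\qquad\alpha_\pm=\pm c_\nu/\varepsilon .$$
Define the slack of a neuron as $\psi_a(u)=\|u\|-a\sum_i\alpha_i\,\mathrm{relu}(u\cdot x_i)$, where the sum includes the pair. Completing the square shows that every network satisfies
$$\frac{P(f)}\lambda=\sum_i\Big(\alpha_iy_i-\frac{\lambda\alpha_i^2}{2\omega_i}\Big)+G(f),$$
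where
$$G(f)=\frac1{2\lambda}\sum_i\omega_i\Big(y_i-\frac{\lambda\alpha_i}{\omega_i}-f(x_i)\Big)^2+\sum_j\psi_{a_j}(u_j).$$
So $\hat f$ minimizes $G$.

**Step 3: The slack grows quadratically.** Let $d_{a,\eta}=(\eta\delta,\,aq_\eta)$, so that $\|c_\nu d_{a,\eta}\|\le1$. We claim that for every unit vector $u$,
$$\psi_a(u)\ge\tfrac14\|u-c_\nu d_{a,\eta(u)}\|^2.\tag{10}$$

Write $\eta=\eta(u)$ and $\phi=\|u^\perp\|$. There is $\chi\in[0,1]$ with $\mathrm{relu}(u\cdot x_+)-\mathrm{relu}(u\cdot x_-)=2\varepsilon\chi\,\delta\cdot w$. Hence
$$\sum_i\alpha_i\,\mathrm{relu}(u\cdot x_i)=c_\nu\big[(2\chi-1)\,\delta\cdot w+q_\eta\cdot v+E(u)\big],\qquad E(u)=\sum_{i\in I}\gamma_iR(u;x_i).\tag{11}$$
It follows that
$$\psi_a(u)\ge1-c_\nu\, d_{a,\eta}\cdot u-|E(u)|\ge\tfrac12\|u-c_\nu d_{a,\eta}\|^2-|E(u)|.$$
If $\phi\le\tau/(2L)$, then $E(u)=0$ by (7), and (10) holds.

Suppose now that $\phi>\tau/(2L)$. For $C_0\ge2$, we have $\phi\ge1/n$ and, by (9), $\phi\ge2\nu$. Thus $\|u-c_\nu d_{a,\eta}\|\ge\phi/2$, and it suffices to show $|E(u)|\le\phi^2/16$.

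Replacing each $x_i$ by $s_i$ changes $E(u)$ by at most $\|\gamma\|\|\Xi v\|\lesssim\phi/\Lambda$. By (7) and (E1),
$$\sum_iR(u;s_i)\preceq n\phi^2,\qquad\sum_iR(u;s_i)^2\preceq n\phi^3.$$
By (8), $b_{\eta'}=2\delta/n+\tilde O(n^{-5/4})$ for both signs $\eta'$. Substituting (8) into $E(u)$ and applying (E4) gives
$$|E(u)|\preceq\phi^2\Big(\sqrt{\frac n{\Lambda^2\phi}}+\frac1{\Lambda\phi}+n^{-1/4}\Big).$$
The first two terms in the parentheses are $O(L^{-(C_0-1)/2})$, and the logarithmic factors multiplying them do not depend on $C_0$. The third term is polynomially small. Choosing $C_0$ large proves (10).

**Step 4: A network $f^\circ$ with $G(f^\circ)\preceq\Gamma$.** Let $H_\eta=\{1\le i\le n:\eta\,\delta\cdot s_i>0\}$ and $\bar y=(y_++y_-)/2$. Define
$$\theta_\eta=\theta^*+\Lambda(S_\eta^\top S_\eta)^{-1}\delta=O(1),\qquad T=\frac t\varepsilon-\frac{c_\nu\lambda}{\omega\varepsilon^2}-\frac{(\theta_++\theta_-)\cdot\delta}2 .$$
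Since $\lambda/(\omega\varepsilon)\le L$ and $\rho^2\nu^2/\varepsilon\lesssim\sqrt n$,
$$\rho^2T=\Lambda_0+\tilde O(\sqrt n),\qquad\text{and so}\qquad T\ge n^{7/4}/2.\tag{12}$$

We choose $U_\eta=(\theta_\eta,\ Tq_\eta+v'_\eta)$ such that
$$U_\eta\cdot x_i=y_i-\lambda\alpha_i\quad(i\in H_\eta),\qquad U_\eta\cdot x_0=\bar y+3\eta L.\tag{13}$$
To bound $v'_\eta$, consider the values that (13) prescribes for $\xi_i\cdot(Tq_\eta+v'_\eta)$. On $I_\eta$ they form the vector
$$z_{I_\eta}-\Lambda\beta_\eta-\lambda c_\nu\gamma^\eta=\Lambda_0\gamma^\eta+\Big(z_{I_\eta}-\frac\Lambda{\Lambda_\eta}\zeta_\eta\Big)+\lambda(1-c_\nu)\gamma^\eta=\Lambda_0\gamma^\eta+\tilde O(1).$$
By (E1) there are $\tilde O(B^2)$ further constraints, and each prescribes a value of size $\tilde O(1)$. On the other hand, (4) and (12) give $T\Xi q_\eta=\Lambda_0\gamma^\eta+\tilde O(B)$. All singular values of $\Xi$ are comparable to $\rho$, so (13) has a solution with $\|v'_\eta\|\preceq B/\rho$. This solution satisfies $|U_\eta\cdot x_i|\preceq\sqrt n$ for all $i$.

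Let $f^\circ$ consist of the four neurons with output weight $a$ and input weight
$$u_{a,\eta}=\tfrac12(\eta T\delta+aU_\eta),\qquad a,\eta\in\{\pm1\}.$$
By (4) and (12), $T|\delta\cdot s_i|\ge n^{3/4}/(2L)$. So among the first $n$ examples, $u_{a,\eta}$ is active exactly on $H_\eta$. At $x_+$ and $x_-$, its preactivation has sign $a\eta$, by (13) and $T\varepsilon\le L+1$. Consequently $f^\circ(x_i)=U_\eta\cdot x_i$ on $H_\eta$, and
$$f^\circ(x_\pm)=\bar y\pm\varepsilon\Big(T+\frac{(\theta_++\theta_-)\cdot\delta}2\Big)=y_\pm-\frac{\lambda\alpha_\pm}\omega .$$
Thus the first term of $G(f^\circ)$ is zero.

For these four neurons, (11) holds with $E=0$ and $2\chi-1=a\eta$. Hence $\psi_a(u_{a,\eta})=\|u_{a,\eta}\|-c_\nu d_{a,\eta}\cdot u_{a,\eta}$. Also, $u_{a,\eta}=\frac T2d_{a,\eta}+e$ with $\|e\|\preceq B/\rho=o(T)$. By (9) and (12),
$$\psi_a(u_{a,\eta})\lesssim\frac{\|e\|^2}T+T\big(\nu^2-\|q_\eta\|^2\big)\preceq\Gamma .$$
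This proves $G(f^\circ)\preceq\Gamma$. The same expansion gives $\rho^2m(f^\circ)=2\Lambda_0+\tilde O(\sqrt n)$.

**Step 5: The norm of a minimizer.** Let $(a_j,u_j)$ be the nonzero neurons of $\hat f$, and put $e_j=\big\|u_j/\|u_j\|-c_\nu d_{a_j,\eta(u_j)}\big\|$. From $G(\hat f)\le G(f^\circ)$ and (10),
$$\sum_j\|u_j\|e_j^2\preceq\Gamma,\qquad\sum_i\omega_i\big(\hat f(x_i)-f^\circ(x_i)\big)^2\preceq\lambda\Gamma.\tag{14}$$

Every network satisfies $m(f)=\sum_j\psi_{a_j}(u_j)+\sum_i\alpha_if(x_i)$. Moreover, $\lambda\sum_i\alpha_i^2/\omega_i\preceq n+1/\varepsilon\lesssim n^3$. The Cauchy–Schwarz inequality therefore gives $|m(\hat f)-m(f^\circ)|\preceq n^{3/2}$. As $\rho^2\le1/n$, this proves the claim about $m(\hat f)$.

In particular, $m(\hat f)\lesssim\Lambda_0/\rho^2$. By (14) and the Cauchy–Schwarz inequality,
$$\sum_j\|u_j\|e_j\preceq B/\rho.\tag{15}$$

**Step 6: The linear part of a minimizer.** Define
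$$(\hat\theta_\eta,\hat v_\eta)=\sum_{j:\,\eta(u_j)=\eta}a_ju_j,\qquad m_\eta=\sum_{j:\,\eta(u_j)=\eta}\|u_j\|.$$
Whenever $\eta\,\delta\cdot s>0$,
$$\hat f(x)=\hat\theta_\eta\cdot s+\hat v_\eta\cdot\xi+\sum_ja_jR(u_j;x).\tag{16}$$

By (15), $\hat v_\eta=c_\nu m_\eta q_\eta+\tilde O(B/\rho)$. Hence $\Xi\hat v_\eta=c_\nu\rho^2m_\eta\gamma^\eta+\tilde O(B)$.

For $i\in J_\eta$, (7) shows that $R(u_j;x_i)$ vanishes unless $\|u_j^\perp\|>\|u_j\|/(2L)$. In that case it is at most $8L^2\|u_j\|e_j^2$. So by (14), the last sum in (16) is $\tilde O(\Gamma)$ at each such $x_i$.

Put $\hat\Lambda_\eta=c_\nu(\lambda+\rho^2m_\eta)$. Restrict the second bound in (14) to $J_\eta\subset I_\eta$, and insert (16) and (8). The errors $B$, $\sqrt n\,\Gamma$ and $\sqrt{\lambda\Gamma}$ are all at most $\sqrt{n\Gamma}$, so
$$\sum_{i\in J_\eta}\Big[(\theta^*-\hat\theta_\eta+\hat\Lambda_\eta b_\eta)\cdot s_i+\Big(1-\frac{\hat\Lambda_\eta}{\Lambda_\eta}\Big)z_i\Big]^2\preceq n\Gamma.$$
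By (E3), both coefficients are $\tilde O(\sqrt\Gamma)$. With (8), this yields
$$\hat\theta_\eta=\theta^*+\frac{2\Lambda}n\delta+\tilde O(\sqrt\Gamma).\tag{17}$$

**Step 7: The test error.** By (9) and (15), $\sum_j\|v_j\|\le\nu\, m(\hat f)+\tilde O(B/\rho)\preceq\sqrt n/\rho$. So by (5), setting $\xi=0$ changes $\hat f$ by $\tilde O(1/n)$ in $L^2$.

It remains to bound the last sum in (16) at $\xi=0$. Write $u=u_j/\|u_j\|=(w,v)$ and $w^\perp=w-(\delta\cdot w)\delta$. If $e_j\le1/4$, then $|\delta\cdot w|\ge1/2$ and $\|w^\perp\|\le e_j$. Since $\delta\cdot s$ and $w^\perp\cdot s$ are independent Gaussians, (6) gives
$$\mathbb E R(u;s)^2\lesssim\mathbb E|w^\perp\cdot s|^3\lesssim e_j^3.$$
If $e_j>1/4$, the bound $\mathbb ER(u;s)^2\lesssim e_j^3$ is trivial. By Hölder's inequality and (14),
$$\Big\|\sum_ja_jR(u_j;s)\Big\|_{L^2}\lesssim\sum_j\|u_j\|e_j^{3/2}\preceq m(\hat f)^{1/4}\,\Gamma^{3/4}\lesssim\frac{n^{3/2}}{\sqrt\rho\,\Lambda_0^2}.$$
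This bound dominates both $\sqrt\Gamma$ and $1/n$. Together with (16) and (17), it proves the lemma. ∎

### B.3 Proof of Lemma 2

Let $d=k-1$, and give the sphere $\mathbb S^d$ its uniform probability measure. In this section and the next, implicit constants depend only on $k$.

We use the following classical fact [Bac17, Appendix D]. The cosine transform $\mathcal C\mu(u)=\int|w\cdot u|\,d\mu(w)$ acts on spherical harmonics of degree $\ell$ as multiplication by a scalar $c_\ell$, where
$$c_\ell=0\ \text{ for odd }\ell,\qquad|c_\ell|\asymp(1+\ell)^{-(d+3)/2}\ \text{ for even }\ell.\tag{18}$$
Let $\|h\|_H^2=\sum_\ell(1+\ell)^{d+3}\|h_{(\ell)}\|_2^2$, where $h_{(\ell)}$ is the component of $h$ of degree $\ell$. By (18), every smooth even $h$ equals $\mathcal C\mu$ for a density $\mu$ with $\|\mu\|_1\le\|\mu\|_2\lesssim\|h\|_H$.

For $0\le i\le n$, let $\bar s_i=s_i/\|s_i\|$. Let $r_i$ be the distance from $\bar s_i$ to $\{\pm\bar s_j:j\ne i\}$, capped at 1. Since $\mathbb P(r_i\le r)\lesssim nr^d$ and $d>3$, we have $\mathbb Er_i^{-3}\lesssim n^{3/d}$.

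By rescaling a fixed smooth bump, choose an even function $\varphi_i$ that equals 1 at $\pm\bar s_i$ and vanishes at distance $r_i$ or more from these two points. The $l$-th power of the spherical Laplacian applied to $\varphi_i$ has squared $L^2$ norm $O(r_i^{d-4l})$. Hölder's inequality between $l=0$ and $l=d$ gives $\|\varphi_i\|_H^2\lesssim r_i^{-3}$.

Put $z_0=(z_++z_-)/2$ and $h=\sum_{i=0}^nz_i\varphi_i/\|s_i\|$. The $z_i$, the norms $\|s_i\|$ and the directions $\bar s_i$ are independent, so
$$\mathbb E\|h\|_H^2\lesssim\sigma^2n^{1+3/d}=\sigma^2n^{2\kappa}.$$
Writing $h=\mathcal C\mu$, the function $s\mapsto\int|w\cdot s|\,d\mu(w)$ takes the value $z_i$ at $s_i$. Since $|r|=\mathrm{relu}(r)+\mathrm{relu}(-r)$, Carathéodory's theorem gives a finite network with the same values and $m\le2\|\mu\|_1$. Markov's inequality completes the proof. ∎

### B.4 Proof of Lemma 3

By scaling, assume $\sigma=1$. The odd and even parts of $\Delta$ are orthogonal in $L^2$. The odd part is linear and contributes at most $\|\sum_iz_is_i\|\,\|\Delta\|_{L^2}$. We add $\|\sum_iz_is_i\|$, whose mean is $O(\sqrt n)$, to $Y$.

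The even part is $\int|w\cdot s|\,d\mu(w)$ for an even signed measure $\mu$ on $\mathbb S^d$. This measure has total variation at most $m(\Delta)$, and $\|\mathcal C\mu\|_2\le\|\Delta\|_{L^2}$. The even part contributes $\int Z\,d\mu$, where
$$Z(w)=\sum_{i=1}^nz_i|w\cdot s_i|.$$

Fix a smooth cutoff $\vartheta$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Let $V_j$ multiply harmonics of degree $\ell$ by $\vartheta(\ell/2^j)$. The kernels of $V_j$ are uniformly bounded in $L^1$, and $\|V_jh-h\|_\infty\lesssim2^{-j}\mathrm{Lip}(h)$ [DX13, Section 2.6 and Chapter 4].

Put $Q_0=V_0$, $Q_j=V_j-V_{j-1}$, $Z_j=Q_jZ$ and $\mu_j=V_{j+1}\mu$. Since $V_{j+1}Z_j=Z_j$,
$$\int Z\,d\mu=\sum_{j\ge0}\int Z_j\mu_j,\qquad\|\mu_j\|_1\lesssim m(\Delta),\qquad\|\mu_j\|_2\lesssim2^{j(d+3)/2}\|\Delta\|_{L^2},$$
where the last bound uses (18). Splitting each $Z_j$ at a threshold $\tau_j\ge0$ gives
$$\int Z\,d\mu\lesssim m(\Delta)\sum_j\tau_j+\|\Delta\|_{L^2}\sum_j\underbrace{2^{j(d+3)/2}\big\|Z_j\mathbf 1\{|Z_j|>\tau_j\}\big\|_2}_{Y_j}.\tag{19}$$

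For a unit vector $u$, the function $Q_j|\langle\cdot,u\rangle|$ has supremum $O(2^{-j})$. Its squared $L^2$ norm is $O(2^{-3j})$, by (18) and because the harmonics of degree $\ell$ have dimension $O((1+\ell)^{d-1})$. Hence $\mathbb EZ_j(w)^2\lesssim n2^{-3j}$. With $r=2d+10$, Rosenthal's inequality gives
$$\mathbb E|Z_j(w)|^r\lesssim(n2^{-3j})^{r/2}+n2^{-j(r+1)}.\tag{20}$$

Choose $J$ with $2^J\in[1,2)\cdot Kn^{1/d}$, where $K$ is a large constant, and let $\varsigma=\sqrt n\,2^{-3J/2}$. Set $\tau_j=0$ for $j\le J$ and $\tau_{J+i}=\varsigma2^{-i/2}$ for $i\ge1$. Then $\sum_j\tau_j\le3K^{-3/2}n^{1-\kappa}$. For $K$ large, the first term of (19), including its implicit constant, is at most $c_1n^{1-\kappa}m(\Delta)$.

For $j\le J$, the variance bound gives $\mathbb EY_j\lesssim\sqrt n\,2^{jd/2}$. For $j=J+i$, (20) and $2^J\le n$ give $\mathbb E|Z_j(w)|^r\lesssim\varsigma^r2^{-ir}$. Therefore
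$$\mathbb E\big[Z_j(w)^2\mathbf 1\{|Z_j(w)|>\tau_j\}\big]\le\tau_j^{2-r}\,\mathbb E|Z_j(w)|^r\lesssim\varsigma^22^{-ir/2},$$
and so $\mathbb EY_{J+i}\lesssim\sqrt n\,2^{Jd/2}2^{-i}$. Summing over $j$ gives $\sum_j\mathbb EY_j\lesssim K^{d/2}n$, as required. ∎

### B.5 Proof of Proposition 1

If $\sigma=0$, comparison with $f^*$ gives $m(\hat f_\lambda)\le m(f^*)$ for every $\lambda>0$. The proof of Theorem 1(a) used $\lambda\ge n^{3/4}$ only to bound $m(\hat f_\lambda)$, and it did not use the lower bound on $t$ in (4). So it applies to all $\lambda$.

If the pair is deleted or averaged, the network $h$ in the proof of Theorem 1(b) has zero loss. For every $\lambda$, we then have $m(\hat f_\lambda)\le N$ and a training loss of at most $\lambda N$. The rest of that proof is unchanged. ∎

### B.6 Proof of Proposition 2

Let $\mathbf K$ be the kernel matrix, and let $\mathbf k(x)$ be the vector of kernel values between $x$ and the training inputs. The noisy estimator equals the noise-free estimator plus $\mathbf k(x)^\top(\mathbf K+\lambda I)^{-1}z$. Hence
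$$\mathcal E_\sigma(\lambda)=\mathcal E_0(\lambda)+\sigma^2\,\mathbb E_x\big[\mathbf k(x)^\top(\mathbf K+\lambda I)^{-2}\mathbf k(x)\big].$$
The second term is nonincreasing in $\lambda$, which proves the inequality.

Given the inputs, the excess risk $X$ at $\lambda'$ is the squared $L^2$ norm of a Gaussian function. Thus $\mathbb EX^2\le3(\mathbb EX)^2$, and the Paley–Zygmund inequality gives $\mathbb P(X\ge\mathbb EX/2)\ge1/12$. If $X\to0$ in probability, it follows that $\mathcal E_\sigma(\lambda')\to0$ in probability. Then $\mathcal E_\sigma(\lambda)\le\mathcal E_\sigma(\lambda')+\mathcal E_0(\lambda)\to0$ in probability, and Markov's inequality gives the claim. ∎
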